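# Counterfactual Fairness Using Few Potential Outcomes: A Square-Root Law for Principal Stratification

Claude

*Autonomous unpublished manuscript*

## Abstract

Counterfactual fairness on principal strata asks that a prediction have the same distribution under different values of a protected attribute, among people whose outcome those values leave unchanged. With $k$ attribute values and $m$ outcome values there are $m^k$ strata. We determine how many potential outcomes a definition must examine together. Call a prediction fair of order $t$ if the requirement holds for every set of at most $t$ attribute values. We show that such a prediction has a counterpart that treats a person differently only when that person's outcome differs. The counterpart is built from the potential values. In every group it reproduces the joint distribution of prediction and outcome to within $m\tan(\pi/4t)/t$ in total variation, whatever the value of $k$. For binary predictions, the worst-case distance over all $k$ and all populations is $(\pi/8+o(1))(m-1)/t^2$ when $t^2/m\to\infty$, and tends to its largest possible value $1/2$ when $t^2/m\to0$. Under unconfoundedness, we also derive a closed-form testable inequality for fairness of order two. Data that satisfy it lie within distance $1/e$ of a model that is fair to every person. If predictions may take many values, this constant cannot be reduced below $1/4$.

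## 1 INTRODUCTION

Decisions about insurance, credit and hiring are increasingly made by algorithms, and the people affected seldom fall into just two groups. Crossing gender with race, age and residence produces a protected attribute with hundreds of values [Kearns et al., 2018]. A definition of fairness has to remain meaningful at this scale.

Some definitions compare observed error rates [Hardt et al., 2016], and others compare counterfactual quantities [Kusner et al., 2017, Imai and Jiang, 2020]. The manuscript *Counterfactual Fairness Using Principal Stratification* [CFPS] starts from a principle about persons: if the attribute does not change someone's outcome, it should not change their prediction. For a binary attribute and outcome, CFPS expresses this as an equality of distributions within two principal strata [Frangakis and Rubin, 2002]. It leaves general attributes and outcomes open, because the number of strata grows so quickly.

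There are two obvious extensions. One imposes the binary definition on each pair of attribute values. The other conditions on all $k$ potential outcomes and so involves $m^k$ strata. Between them lie definitions that examine $t$ potential outcomes at a time. We ask how large $t$ must be for the distributional requirement to recover the principle about persons.

The answer is of order $\sqrt m$, uniformly in $k$. We measure the loss by the change in each group's joint distribution of prediction and outcome that is needed to satisfy the principle exactly. Theorem 1 bounds it by $O(m/t^2)$. Theorem 2 finds the sharp asymptotic constant for binary predictions and shows that the worst-case guarantee disappears when $t=o(\sqrt m)$. Theorem 3 treats an auditor who does not know the strata. For many-valued predictions the worst-case rate is the same, but the loss never exceeds $1/e$.

The principle about persons is the exclusion restriction of an instrumental variable model, with the attribute as instrument and the outcome as treatment. Its testable implications were studied by Pearl [1995], Bonet [2001] and Song et al. [2024], and were applied to fairness by Bhadane et al. [2025]. Those inequalities can fail under the weaker conditions considered here. The pairwise condition is also the causal necessity of a principal surrogate [Frangakis and Rubin, 2002, Jiang et al., 2016], so our results apply equally to surrogates in multi-arm trials.

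Our use of Chebyshev polynomials and moment matching follows approximate inclusion–exclusion [Linial and Nisan, 1990] and support-size problems [Bun et al., 2018, Wu and Yang, 2019]. In the former, the critical order is the square root of the number of events. Here the number of groups drops out. The lower bounds use the paintbox construction of Kingman [1978] and the dual polynomial of Špalek [2008].

## 2 COUNTERFACTUAL FAIRNESS OF ORDER $t$

Let $A\in[k]=\{1,\ldots,k\}$ be the protected attribute and $Y\in[m]$ the outcome, with $m\ge2$. Let $S$ be a prediction taking $r<\infty$ values. Write $Y(a)$ and $S(a)$ for the potential values under $A=a$, and $U=(Y(1),\ldots,Y(k))$ for the principal stratum. For $T\subseteq[k]$, let $E_T$ be the event that $Y(a)$ is the same for all $a\in T$. In life insurance, $E_T$ describes the people whose lifetime category is unchanged as their attribute ranges over $T$. Throughout, $t\ge2$.

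**Definition 1** *A prediction $S$ is fair of order $t$ if, for every $T$ with $|T|\le t$, all $a,b\in T$ and all $s,y$,*

$$\mathrm{pr}(S(a)=s,\,Y(a)=y,\,E_T)=\mathrm{pr}(S(b)=s,\,Y(b)=y,\,E_T).\tag{1}$$

For $k=m=r=t=2$, this is Definition 1 of CFPS. We call $S$ *weakly fair* of order $t$ if (1) holds after summing over $y$, which extends their Definition 2. We call $S$ *strongly fair* of order $t$ if, for the same $T,a,b$, the predictions $S(a)$ and $S(b)$ have the same conditional distribution given $(Y(c):c\in T)$ whenever $Y(a)=Y(b)$. Strong fairness implies fairness, which implies weak fairness.

**Definition 2** *A prediction $S$ is unit-level fair if, almost surely, $Y(a)=Y(b)$ implies $S(a)=S(b)$ for all $a,b$.*

To compare the definitions, let $d_a(S,S')$ be the total variation distance between the distributions of $(S(a),Y(a))$ and $(S'(a),Y(a))$. Set

$$\Delta(S)=\min_{S'}\max_a d_a(S,S').$$

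The minimum is over all unit-level fair predictions $S'$, possibly randomized, with the same set of possible values and the same potential outcomes. Replacing $S$ by a minimizer changes each group's acceptance rate, and its expected loss for any loss in $[0,1]$, by at most $\Delta(S)$.

Table 1: A prediction that is fair of order two. Each row has probability $1/4$, divided equally between its two strata.

| $(Y(1),\ldots,Y(4))$ | $(S(1),\ldots,S(4))$ |
|---|---|
| $(0,0,0,0)$ or $(1,1,1,1)$ | $(0,0,1,1)$ |
| $(0,0,1,1)$ or $(1,1,0,0)$ | $(1,1,0,0)$ |
| $(0,1,0,1)$ or $(1,0,1,0)$ | $(1,1,0,0)$ |
| $(0,1,1,0)$ or $(1,0,0,1)$ | $(1,1,0,0)$ |

Table 1 shows that pairs are not enough. Groups 1 and 3 share an outcome in the first and third rows, where their differences in prediction cancel. The other pairs with differing predictions behave in the same way. Yet $S(1)+S(2)-S(3)-S(4)$ has mean 1. For a unit-level fair prediction this contrast vanishes outside the second row, so its mean is at most $1/2$. Hence $\Delta(S)\ge1/8$.

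Our first theorem limits such cancellation. Define

$$\varepsilon_t=\frac1t\tan\frac{\pi}{4t},\qquad\text{so that}\quad \frac{\pi}{4t^2}\le\varepsilon_t\le\frac1{t^2}\quad\text{and}\quad\varepsilon_t\sim\frac{\pi}{4t^2}.$$

**Theorem 1** *Let $\bar m\le m$ be the expected number of distinct values among $Y(1),\ldots,Y(k)$. If $S$ is fair of order $t$, then*

$$\Delta(S)\le\Big(1-\frac1r\Big)\min\{1,\ \bar m\,\varepsilon_t\}.$$

*Under weak fairness of order $t$, the same bound holds when $d_a$ compares only the distributions of $S(a)$ and $S'(a)$.*

Theorem 1 makes no assumption about the joint distribution of the potential outcomes. The next theorem shows that its rate is optimal.

**Theorem 2** *Let $\Gamma(m,t)$ be the supremum of $\Delta(S)$ over all $k$, all populations with outcomes in $[m]$, and all binary predictions that are fair of order $t$. There is an absolute constant $c>0$ such that*

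$$c\min\{1,m/t^2\}\le\Gamma(m,t)\le\tfrac12\min\{1,m\varepsilon_t\}.$$

*Moreover,*

$$\Gamma(m,t)=\Big(\frac\pi8+o(1)\Big)\frac{m-1}{t^2}\quad\text{as }t^2/m\to\infty,\tag{2}$$

$$\Gamma(m,t)\to\frac12\quad\text{as }t^2/m\to0.\tag{3}$$

*All these statements remain true if the supremum is restricted to strongly fair predictions of order $t$.*

In the populations behind (3), the potential outcomes are exchangeable across groups, and any unit-level fair prediction gives two fixed halves of the groups nearly the same average acceptance rate. Nevertheless, a strongly fair prediction of order $t=o(\sqrt m)$ accepts one half almost always and the other half almost never.

The last sentence of Theorem 2 supports the choice in CFPS to examine only unaffected people. In both limits, conditioning on all the other patterns of $t$ potential outcomes does not improve the leading term.

Order two does retain one consequence of unit-level fairness exactly. Below, $I$ and $H$ denote mutual information and entropy.

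**Proposition 1** *If $A$ is independent of the potential values and $S$ is weakly fair of order two, then $I(A;S)\le H(Y\mid U)\le H(Y)$. In every population, the unit-level fair prediction $S(a)=(Y(a),U)$ attains the first bound.*

When the attribute affects nobody's outcome, $H(Y\mid U)=0$ and we recover the implication to counterfactual fairness in Theorem 1 of CFPS. For related entropic inequalities under the full instrumental variable model, see Chaves et al. [2014].

## 3 EVALUATION AND POST-PROCESSING

### 3.1 A TESTABLE INEQUALITY

We now turn to what an auditor can learn from data.

**Assumption 1** *$A$ is independent of $\{Y(a),S(a):a\in[k]\}$, and every group has positive probability.*

As in CFPS, this may be read conditionally on covariates. It identifies $p_a(s,y)=\mathrm{pr}(S(a)=s,Y(a)=y)$. For a strictly positive probability vector $\lambda$ on $[k]$, define, with $0/0=0$,

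$$\rho(\lambda,y)=\sum_s\frac{\sum_a\lambda_a\,p_a(s,y)^2}{\sum_a\lambda_a\,p_a(s,y)},\qquad\rho=\sup_{\lambda,y}\rho(\lambda,y).$$

**Proposition 2** *If $S$ is fair of order two, then $\rho\le1$.*

For example, let $Y$ be uniform in every group and let $S=A$. Each pair of groups is compatible with fairness, since its two potential outcomes may always differ. But $\rho=k/m$, so Proposition 2 rejects fairness whenever $k>m$.

The binary test in Corollary 1 of CFPS is the instrumental inequality $\sum_s\max_a p_a(s,y)\le1$ of Pearl [1995]. Proposition 2 replaces the maximum by a weighted mean. Some such change is necessary, because the fair predictions constructed for Theorem 3(b) violate Pearl's inequality.

### 3.2 EVALUATION WITH UNKNOWN STRATA

The distance $\Delta(S)$ depends on the unobserved strata. Let $\delta(S)$ be its minimum over all joint distributions of the potential values that have the given $p_1,\ldots,p_k$. Under Assumption 1, $\delta(S)$ is the departure from unit-level fairness that unlimited data could establish.

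**Theorem 3**

*(a) Every prediction satisfies $\delta(S)\le\rho/e$. If $S$ is fair of order $t$, then $\delta(S)\le\min\{1/e,\ m\varepsilon_t\}$.*

*(b) There is an absolute constant $c>0$ such that, for all $m,t\ge2$, some strongly fair prediction of order $t$ has $\delta(S)\ge c\min\{1,m/t^2\}$. It uses $k=O(m+t^2)$ groups and at most $k+1$ prediction values. For each fixed $t$, there are strongly fair predictions of order $t$ with $\delta(S)\ge1/4-o(1)$ as $m\to\infty$.*

Part (a) is an approximate converse to Proposition 2, with a constant free of $k$, $m$ and $r$. Part (b) shows that, for many-valued predictions, the square-root threshold is visible in the observed distribution.

### 3.3 POST-PROCESSING AND APPROXIMATE FAIRNESS

The prediction in Theorem 1 comes from a copying rule. Fix weights $\lambda$. For each person, divide the attribute values into classes

$$C_y=\{a:Y(a)=y\},\qquad w_y=\sum_{a\in C_y}\lambda_a.$$

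From each nonempty class draw one representative $B_y$, equal to $b\in C_y$ with probability $\lambda_b/w_y$. Then set

$$S'(a)=S(B_{Y(a)}).\tag{4}$$

This prediction is unit-level fair. It meets the bound of Theorem 1 on average over groups, and mixing such rules controls all groups at once. Applying it requires the person's potential values, for instance from a fully specified causal model.

The guarantee also survives small violations of strong fairness.

**Proposition 3** *Suppose that the conditional distributions in the definition of strong fairness of order $t$ differ by at most $\eta$ in total variation. Then, for every integer $1\le d<t$,*

$$\Delta(S)\le\frac{2m}{d(t-d)}+(1+e^{d/2})\,\eta.$$

## 4 NUMERICAL ILLUSTRATION

Table 2 evaluates Theorem 1 for binary predictions. With 100 groups and a binary outcome there are about $1.3\times10^{30}$ principal strata. Fairness of order four involves about 4.1 million sets of groups and already gives $\Delta(S)\le0.05$.

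Table 2: Upper bounds on $\Delta(S)$, rounded up. They hold for every $k$.

| | $t=2$ | $t=3$ | $t=4$ | $t=6$ | $t=10$ |
|---|---|---|---|---|---|
| $m=2$ | 0.208 | 0.090 | 0.050 | 0.022 | 0.008 |
| $m=5$ | 0.500 | 0.224 | 0.125 | 0.055 | 0.020 |
| $m=10$ | 0.500 | 0.447 | 0.249 | 0.110 | 0.040 |

## 5 CONCLUSION

Fairness on principal strata extends to many-valued attributes and outcomes without conditioning on all $m^k$ strata. To guarantee a small distance $\epsilon$ from unit-level fairness for every number of groups, it is necessary and sufficient to examine on the order of $\sqrt{m/\epsilon}$ potential outcomes at a time.

The distance concerns each group's joint distribution, so the copying rule may still change many individual predictions. Our inequality, like the test in CFPS, can refute fairness but cannot confirm it. Two quantitative questions remain open: the best universal bound on $\delta(S)$ for fair predictions, which lies between $1/4$ and $1/e$, and the optimal dependence on $\eta$ in Proposition 3.

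## References

S. Bhadane, J. M. Mooij, P. Boeken, and O. Zoeter. Revisiting the Berkeley admissions data: Statistical tests for causal hypotheses. In *Uncertainty in Artificial Intelligence*, 2025.

B. Bonet. Instrumentality tests revisited. In *Uncertainty in Artificial Intelligence*, 2001.

M. Bun, R. Kothari, and J. Thaler. The polynomial method strikes back: Tight quantum query bounds via dual polynomials. In *Symposium on Theory of Computing*, 2018.

[CFPS] Counterfactual fairness using principal stratification. Manuscript.

R. Chaves, L. Luft, T. O. Maciel, D. Gross, D. Janzing, and B. Schölkopf. Inferring latent structures via information inequalities. In *Uncertainty in Artificial Intelligence*, 2014.

C. Frangakis and D. B. Rubin. Principal stratification in causal inference. *Biometrics*, 58:21–29, 2002.

M. Hardt, E. Price, and N. Srebro. Equality of opportunity in supervised learning. In *Advances in Neural Information Processing Systems*, 2016.

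K. Imai and Z. Jiang. Principal fairness for human and algorithmic decision-making. arXiv:2005.10400, 2020.

Z. Jiang, P. Ding, and Z. Geng. Principal causal effect identification and surrogate end point evaluation by multiple trials. *Journal of the Royal Statistical Society B*, 78:829–848, 2016.

M. Kearns, S. Neel, A. Roth, and Z. S. Wu. Preventing fairness gerrymandering. In *International Conference on Machine Learning*, 2018.

J. F. C. Kingman. The representation of partition structures. *Journal of the London Mathematical Society*, 18:374–380, 1978.

M. J. Kusner, J. Loftus, C. Russell, and R. Silva. Counterfactual fairness. In *Advances in Neural Information Processing Systems*, 2017.

N. Linial and N. Nisan. Approximate inclusion-exclusion. *Combinatorica*, 10:349–365, 1990.

J. Pearl. On the testability of causal models with latent and instrumental variables. In *Uncertainty in Artificial Intelligence*, 1995.

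I. Schur. Über das Maximum des absoluten Betrages eines Polynoms in einem gegebenen Intervall. *Mathematische Zeitschrift*, 4:271–287, 1919.

Y. Song, F. R. Guo, K. C. G. Chan, and T. S. Richardson. The categorical instrumental variable model: Characterization, partial identification, and statistical inference. arXiv:2405.09510, 2024.

R. Špalek. A dual polynomial for OR. arXiv:0803.4516, 2008.

V. Strassen. The existence of probability measures with given marginals. *Annals of Mathematical Statistics*, 36:423–439, 1965.

Y. Wu and P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Annals of Statistics*, 47:857–883, 2019.

## SUPPLEMENTARY MATERIAL

### A.1 PRELIMINARY LEMMAS

**Lemma 1** *Consider a family of candidates $S'$ that is closed under random mixtures. If for every strictly positive probability vector $\lambda$ some candidate has $\sum_a\lambda_ad_a\le c$, then $\inf_{S'}\max_ad_a\le c$.*

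*Proof.* Total variation is convex, so the vectors that dominate some attainable $(d_1,\ldots,d_k)$ form a convex set. If the conclusion fails, this set misses $\{x:x_a<c'\text{ for all }a\}$ for some $c'>c$. A separating hyperplane gives a probability vector $\lambda$ with $\sum_a\lambda_ad_a\ge c'$ for all candidates. Since $0\le d_a\le1$, a nearby strictly positive vector contradicts the hypothesis. ∎

Call a polynomial $P$ *normalized* if $P(0)=0$ and $P'(0)=1$. The next lemma is classical [Schur, 1919].

**Lemma 2** *Among normalized polynomials of degree at most $d$, the minimum of $\max_{[0,1]}|P|$ is $\varepsilon_d$.*

*Proof.* Let $T_d$ be the Chebyshev polynomial, let $\theta=\pi/(2d)$, and put

$$P_d(w)=-\varepsilon_d\,T_d\big(\cos\theta-(1+\cos\theta)w\big).$$

Since $T_d(\cos\theta)=0$ and $T_d'(\cos\theta)=d/\sin\theta$, this polynomial is normalized. Its maximum modulus on $[0,1]$ is $\varepsilon_d$, attained with alternating signs at $d$ points of $(0,1]$. If a normalized $P$ had a smaller maximum, the nonzero polynomial $P_d-P$ would have $d-1$ positive zeros and a double zero at the origin. This is impossible in degree $d$. ∎

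We also use the Fejér polynomial $Q_s(x)=\{1-T_s(1-2x)\}/(2s^2x)$, which has degree $s-1$. The identity $Q_s(\sin^2\theta)=\{\sin s\theta/(s\sin\theta)\}^2$ gives

$$Q_s(0)=1,\qquad0\le Q_s(x)\le\min\{1,1/(s^2x)\}\quad(0<x\le1).\tag{5}$$

The following weights are those of Špalek [2008].

**Lemma 3** *Let $\mathcal N=\{0,2\}\cup\{i^2:1\le i\le t\}$. There are numbers $(\phi_x)_{x\in\mathcal N}$ such that $\phi_0=1$, $\sum_{x\ne0}|\phi_x|\le17$, and $\sum_x\phi_xq(x)=0$ for every polynomial $q$ of degree at most $t$.*

*Proof.* Take $\phi_x$ proportional to $1/\prod_{z\in\mathcal N\setminus\{x\}}(x-z)$, with $\phi_0=1$. These are divided-difference weights on $t+2$ points, so they annihilate polynomials of degree at most $t$. Direct calculation gives

$$|\phi_{i^2}|=\frac{4(t!)^2}{(t-i)!\,(t+i)!\,|i^2-2|}\le\frac4{|i^2-2|}.$$

The sum over $i\ge1$ is at most $4\{1+\frac12+\sum_{i\ge3}\frac1{i(i-1)}\}=8$. Since $\sum_x\phi_x=0$, we also have $|\phi_2|\le9$. ∎

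### A.2 PROOF OF THEOREM 1

Fix a strictly positive $\lambda$ and let $S'$ be the rule (4). Choose functions $f_a$ with values in $[0,1]$ such that

$$d_a(S,S')=\mathbb E\{f_a(S(a),Y(a))-f_a(S'(a),Y(a))\}.$$

For each nonempty class put

$$D_y=\frac1{w_y^2}\sum_{a,b\in C_y}\lambda_a\lambda_b\{f_a(S(a),y)-f_a(S(b),y)\},$$

and put $D_y=0$ for an empty class. Averaging over the representatives gives

$$\sum_a\lambda_ad_a(S,S')=\mathbb E\sum_yw_yD_y.\tag{6}$$

The quantity $|D_y|$ is at most the probability that two independent representatives of $C_y$ have different predictions. Hence $|D_y|\le1-1/r$.

Let $2\le j\le t$. Expanding $w_y^{j-2}$ gives

$$\mathbb E\sum_yw_y^jD_y=\sum_{a,b,c_3,\ldots,c_j}\lambda_a\lambda_b\lambda_{c_3}\cdots\lambda_{c_j}\,\mathbb E\big[\{f_a(S(a),Y(a))-f_a(S(b),Y(b))\}1_{E_T}\big],\tag{7}$$

where $T=\{a,b,c_3,\ldots,c_j\}$. Every term vanishes by (1). Therefore $w_y$ in (6) may be replaced by $P(w_y)$ for any normalized $P$ of degree at most $t$, and

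$$\sum_a\lambda_ad_a(S,S')\le\Big(1-\frac1r\Big)\,\mathbb E\sum_y|P(w_y)|.\tag{8}$$

For $P(w)=w$ the last expectation is 1. For $P=P_t$ it is at most $\bar m\varepsilon_t$. Lemma 1 completes the proof.

When $d_a$ compares only the predictions, $f_a$ does not depend on $y$, and weak fairness suffices to make (7) vanish. ∎

### A.3 PROOF OF THEOREM 2

We prove the upper bounds for fair predictions and the lower bounds with strongly fair predictions.

**Upper bounds.** Theorem 1 gives $\Gamma\le\frac12\min\{1,m\varepsilon_t\}$. For (2), take $s=\lfloor\sqrt t\rfloor$ and $P=P_{t-s}Q_s$ in (8). Some class has $w_y\ge1/m$, so (5) gives

$$\sum_y|P(w_y)|\le\varepsilon_{t-s}\Big(m-1+\frac m{s^2}\Big)=(1+o(1))\frac{\pi(m-1)}{4t^2}$$

as $t\to\infty$, uniformly in $m$. Now apply Lemma 1, with $r=2$.

**Lemma 4** *Let $0<b<1$. Let $\psi$ be a signed measure on $[0,b]$ with $|\psi|([0,b])\le1$ and $\int w^j\,d\psi=0$ for $2\le j\le t$. Let $W_1,\ldots,W_{m-1}$ be independent with distribution $|\psi|$, any remaining mass being placed at zero. Then the supremum of $\Delta(S)$ over binary strongly fair predictions of order $t$ is at least*

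$$\frac{m-1}2\,\Big(\int w\,d\psi\Big)\,\mathrm{pr}(W_2+\cdots+W_{m-1}\le1-b).\tag{9}$$

*Proof.* For each person draw independent pairs $(W_y,\sigma_y)$, $y<m$, with $\sigma_y\in\{-1,0,1\}$ and $\mathbb E\{\sigma_yg(W_y)\}=\int g\,d\psi$. Call $y<m$ *active* if $\sum_{z<m,\,z\ne y}W_z\le1-b$. Reset $\sigma_y=0$ for inactive $y$, and set $\sigma_m=0$.

If $\sum_{y<m}W_y\le1$, let $W_m$ be the remainder. Otherwise no index is active, and we replace $W$ by $(0,\ldots,0,1)$. Given these variables, draw $Y(1),\ldots,Y(k)$ independently from $W$.

Let $k$ be even. Set $\chi_a=1$ on half of the groups and $\chi_a=-1$ on the rest. Let $S(a)=1$ with conditional probability $(1+\chi_a\sigma_{Y(a)})/2$.

To check strong fairness, fix $T$ with $|T|\le t$, distinct $a,a'\in T$, and a pattern $(y_c)_{c\in T}$ with $y_a=y_{a'}=y$. The joint probabilities of this pattern with $S(a)=1$ and with $S(a')=1$ differ by

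$$\frac{\chi_a-\chi_{a'}}2\,\mathbb E\Big[\sigma_y\prod_{c\in T}W_{y_c}\Big].$$

This is zero if $y=m$. If $y<m$, condition on the other original pairs, which determine whether $y$ is active. If it is not, then $\sigma_y=0$. If it is, no replacement occurs and $W_m$ is affine in $W_y$. The product is then a polynomial in $W_y$ of degree at most $t$ that is divisible by $W_y^2$, so its integral against $\psi$ vanishes.

Next, $k^{-1}\sum_a\chi_a\mathbb ES(a)=\frac12\mathbb E\sum_y\sigma_yW_y$, which equals (9). A unit-level fair binary $S'$ is constant on each class. Given $W$, the sum $\sum_{a\in C_y}\chi_a$ has mean zero and variance at most $kW_y$. Thus

$$\frac1k\sum_a\chi_a\mathbb ES'(a)\le\frac1k\,\mathbb E\sum_y\Big|\sum_{a\in C_y}\chi_a\Big|\le\mathbb E\sum_y\sqrt{W_y/k}\le\sqrt{m/k}.$$

Hence $\Delta(S)$ is at least (9) minus $\sqrt{m/k}$. Let $k\to\infty$. ∎

**The uniform lower bound and (2).** Fix $K>0$ and an integer $s\ge1$. Give $C[0,1]$ the norm $\|g\|=\max_w|g(w)|/(1+Kw)$. By (5), $(1+Kw)Q_s(w)\le1+K/s^2$. If $P$ is normalized of degree at most $t$, then Lemma 2 applied to $PQ_s$ gives

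$$\|P\|\ge\gamma:=\frac{\varepsilon_{t+s}}{1+K/s^2}.$$

So the function $w$ is at distance at least $\gamma$ from the span of $w^2,\ldots,w^t$. By the Hahn–Banach and Riesz theorems, there is a signed measure $\psi_0$ that annihilates this span and satisfies

$$\int(1+Kw)\,d|\psi_0|\le1,\qquad\int w\,d\psi_0\ge\gamma.$$

Let $\psi$ be its image under $w\mapsto bw$. Then $\mathbb EW_y\le1/K$, and Lemma 4 with Markov's inequality gives the lower bound

$$\frac{(m-1)b\gamma}2\Big(1-\frac m{K(1-b)}\Big).\tag{10}$$

With $b=1/2$, $K=4m$ and $s=\lceil2\sqrt m\rceil$, this is at least $(m-1)\varepsilon_{t+s}/16$. The uniform lower bound follows.

If $\kappa=t^2/m\to\infty$, take $K=m\kappa^{1/3}$ and $s=\lceil\sqrt m\,\kappa^{1/3}\rceil$. Then $m/K$, $K/s^2$ and $s/t$ all tend to zero. For fixed $b$, (10) equals $(b+o(1))\pi(m-1)/(8t^2)$. Letting $b\uparrow1$ proves (2).

**Proof of (3).** Fix $C>17$ and $0<\epsilon<1$. Put $b=(1+Ct^2)/(m-1)$, which tends to zero. For each $x\in\mathcal N$, let $\psi$ place mass $\theta\phi_x/(1+Cx)^2$ at the point $(1+Cx)/(m-1)$. Choose $\theta>0$ so that $(m-1)\int w\,d|\psi|=1-\epsilon$.

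All support points are at least $1/(m-1)$, so $|\psi|$ has mass at most 1. Lemma 3 gives the moment conditions and

$$(m-1)\int w\,d\psi\ge(1-\epsilon)\frac{1-17/C}{1+17/C}.$$

The sum $W_2+\cdots+W_{m-1}$ has mean at most $1-\epsilon$ and variance at most $b$. By Chebyshev's inequality, the probability in (9) tends to 1. Now let $C\to\infty$ and $\epsilon\to0$. ∎

### A.4 PROOFS OF PROPOSITIONS 1 AND 2

For Proposition 1, let $\lambda$ be the distribution of $A$. Weak fairness gives

$$\mathbb E[w_{Y(a)};\,S(a)=s]=\sum_b\lambda_b\,\mathrm{pr}(S(b)=s,\ Y(a)=Y(b))\le\mathrm{pr}(S=s).$$

Thus $\mathbb E(w_Y\mid A=a,S=s)\le\mathrm{pr}(S=s)/\mathrm{pr}(S=s\mid A=a)$. By Jensen's inequality,

$$I(A;S)\le\mathbb E\{-\log\mathbb E(w_Y\mid A,S)\}\le\mathbb E(-\log w_Y)=H(Y\mid U).$$

For $S=(Y,U)$ we have $I(A;S)=I(A;Y\mid U)=H(Y\mid U)$.

For Proposition 2, write $\bar p=\sum_a\lambda_ap_a$. The same calculation using (1) gives $\mathbb E[w_y;\,S(a)=s,Y(a)=y]\le\bar p(s,y)$. By the Cauchy–Schwarz inequality,

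$$p_a(s,y)^2\le\bar p(s,y)\,\mathbb E[1/w_y;\,S(a)=s,\,Y(a)=y].$$

Divide by $\bar p(s,y)$, multiply by $\lambda_a$, and sum over $a$ and $s$. The result is $\rho(\lambda,y)\le\mathrm{pr}(w_y>0)\le1$. ∎

### A.5 PROOF OF THEOREM 3

**Part (a).** We use the finite form of the theorem of Strassen [1965], equivalently max-flow min-cut. For distributions $\mu,\nu$ and a relation $R$, the smallest probability outside $R$ among their couplings is $\max_B\{\mu(B)-\nu(R(B))\}$. Here $R(B)$ is the set of points related to some member of $B$. Song et al. [2024] apply the exact-coupling case to instruments.

Fix a strictly positive $\lambda$. Let $q(s\mid y)$ be the conditional distribution under $\bar p=\sum_a\lambda_ap_a$, chosen arbitrarily where it is undefined. Draw $G(y)\sim q(\cdot\mid y)$ independently over $y$, and set

$$\rho_a=\sum_{s,y}\frac{p_a(s,y)^2}{q(s\mid y)},\qquad\text{so that}\quad\sum_a\lambda_a\rho_a=\sum_y\bar p(y)\rho(\lambda,y)\le\rho.$$

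For a set $B$ of pairs $(s,y)$, put $x=p_a(B)$ and $u=\sum_{(s,y)\in B}q(s\mid y)$. Cauchy–Schwarz gives $x^2\le u\rho_a$. By independence, the probability that $(G(y),y)\in B$ for some $y$ is at least $1-e^{-u}$. We claim that

$$x-(1-e^{-u})\le\frac{x^2}{eu}\qquad(0\le x\le1,\ u>0).\tag{11}$$

If $u\ge2/e$, then $x-x^2/(eu)$ is largest at $x=1$, and (11) follows from $ue^{-u}\le1/e$. If $u<2/e$, then $x-x^2/(eu)\le eu/4\le1-e^{-u}$. The last step holds by concavity, since it holds at $u=0$ and, because $2/e>\log2$, at $u=2/e$.

When $u=0$ we have $x=0$. Hence $G$ can be coupled with $(S(a),Y(a))\sim p_a$ so that $\mathrm{pr}\{S(a)\ne G(Y(a))\}\le\rho_a/e$. Join these $k$ couplings independently given $G$. The prediction $S'(a)=G(Y(a))$ is unit-level fair and has $\sum_a\lambda_ad_a\le\rho/e$.

Mixing joint distributions preserves every $p_a$, so Lemma 1 gives $\delta(S)\le\rho/e$. The second assertion follows from Proposition 2, Theorem 1 and $\delta\le\Delta$.

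**Part (b).** Take distinct integers $j_x\ge2$ and nonzero numbers $\phi_x$ such that $\sum_x\phi_xq(j_x)=0$ for all polynomials $q$ of degree at most $t-2$. Define

$$v_x=\begin{cases}\phi_x/\{j_x(j_x-1)\},&\phi_x>0,\\ |\phi_x|/j_x,&\phi_x<0,\end{cases}$$

$$V=\sum_xv_x,\qquad\mu=\frac1V\sum_xv_xj_x,\qquad\beta=\frac1V\sum_{\phi_x>0}v_xj_x,\qquad J=\max_xj_x.$$

Let $k\ge J$. Independently for each $y<m$, draw a type $x$ with probability $v_x/V$ and set $J_y=j_x$. Call $y<m$ active if the other sizes sum to at most $k-J$.

If $\sum_{y<m}J_y\le k$, let $J_m$ be the remainder. Otherwise no index is active, and we replace the sizes by $(0,\ldots,0,k)$. Choose the classes $C_1,\ldots,C_m$ uniformly among ordered partitions of $[k]$ with these sizes. This defines the potential outcomes. The predictions are as follows:

- In an active class with $\phi_x>0$, let $S(a)=a$.
- In an active class with $\phi_x<0$, let $S(a)$ be a uniformly chosen member of the class other than $a$.
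- In every other class, let $S(a)=0$.

We check strong fairness. Suppose distinct $a,b$ lie in an active class of type $x$. Given the partition and the types,

$$\mathrm{pr}(S(a)=s)-\mathrm{pr}(S(b)=s)=\theta_x(1\{s=a\}-1\{s=b\}),$$

where $\theta_x=1$ if $\phi_x>0$ and $\theta_x=-1/(j_x-1)$ otherwise. In both cases $v_x\theta_x=\phi_x/\{j_x(j_x-1)\}$. In the other classes the difference is zero.

Fix $T\ni a,b$ with $|T|\le t$. Fix an outcome pattern on $T$ that gives $a$ and $b$ the value $y<m$ and uses each value $z$ exactly $t_z$ times. Given the sizes, its probability is $\prod_z(J_z)_{t_z}/(k)_{|T|}$, in falling factorials.

Condition on the other types, with $y$ active. Then $J_m$ is affine in $J_y$, and $t_y\ge2$. The probability therefore has the form $J_y(J_y-1)q(J_y)$ with $\deg q\le t-2$. Averaging over the type of $y$ leaves a multiple of $\sum_x\phi_xq(j_x)=0$. This proves strong fairness.

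Let $\alpha$ be the probability that a given index is active. Then $\sum_a\mathrm{pr}(S(a)=a)=(m-1)\alpha\beta$. In any population with $m$ outcome values, a unit-level fair $S'$ takes at most $m$ distinct values on each person, so $\sum_a1\{S'(a)=a\}\le m$. Therefore

$$\delta(S)\ge\frac{(m-1)\alpha\beta-m}k.\tag{12}$$

When the right side is positive, $\sum_{y,s}\max_ap_a(s,y)>m$, so Pearl's inequality fails for some $y$.

For the uniform bound, take the weights of Lemma 3 and $j_x=4+1428x$. Then $v_0=1/12$ and $\sum_{x\ne0}v_x\le17/1428=1/84$. It follows that

$$\beta\ge7/2,\qquad\mu\le12(1/3+17)=208,\qquad J\le1429t^2.$$

Take $k=1664(m-1)+1429t^2$. Markov's inequality gives $\alpha\ge7/8$, so $\alpha\beta\ge3$. By (12), $\delta(S)\ge(m-1)/k$, as required.

For the constant $1/4$, fix $t$ and an integer $L\ge3$. Take $j_0=2$ and $j_i=L^i$ for $1\le i<t$, with

$$\phi_0=1,\qquad\phi_i=-\prod_{1\le l<t,\ l\ne i}\frac{2-L^l}{L^i-L^l}.$$

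Lagrange interpolation gives the required polynomial identity. As $L\to\infty$, we have $\phi_1\to-1$ and $\phi_i\to0$ for $i\ge2$. Hence $V\to1/2$, $\beta\to2$ and $\mu\to4$.

For fixed $L$ and $\epsilon>0$, take $k=\lceil(\mu+\epsilon)m\rceil+J$. The law of large numbers gives $\alpha\to1$ as $m\to\infty$, so the right side of (12) tends to $(\beta-1)/(\mu+\epsilon)$. Now let $L\to\infty$ and $\epsilon\to0$. ∎

### A.6 PROOF OF PROPOSITION 3

Keep the notation of Section A.2. Expand as in (7), with each factor $1-w_y$ contributing an attribute value outside $C_y$. For $j\ge2$, $i\ge0$ and $i+j\le t$, the hypothesis gives

$$\Big|\mathbb E\sum_yw_y^j(1-w_y)^iD_y\Big|\le\eta\,\mathbb E\sum_yw_y^j(1-w_y)^i.\tag{13}$$

The zeros of $Q_d$ are real and positive, so its coefficients alternate in sign. For $x=\sinh^2\theta$ with $\theta>0$, we have $\theta\le\sqrt x$, and thus

$$|Q_d(x)|\le Q_d(-x)=\Big(\frac{\sinh d\theta}{d\sinh\theta}\Big)^2\le e^{2d\sqrt x}\min\Big\{1,\frac1{d^2x}\Big\}.\tag{14}$$

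Put $h=2d/(t-d)$, $x=w/h$ and $P(w)=w(1-w)^{t-d}Q_d(x)$. Note that $(1-w)^{t-d}\le e^{-2dx}$. Using (5) when $x\le1$ and (14) when $x>1$, we obtain $|P(w)|\le h/d^2$ on $[0,1]$.

Finally, write

$$w-P(w)=w^2\sum_{i=0}^{t-d-1}(1-w)^i-w(1-w)^{t-d}\{Q_d(x)-1\}.$$

This is a linear combination of the terms in (13). Replacing its coefficients by their absolute values gives a function bounded by

$$w+we^{-2dx}Q_d(-x)\le w\{1+e^{2d(\sqrt x-x)}\}\le w(1+e^{d/2}).$$

Since $\sum_yw_y=1$, equation (6) yields $\sum_a\lambda_ad_a\le mh/d^2+(1+e^{d/2})\eta$. Lemma 1 completes the proof. ∎
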